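# Sharp Limits on the Strength of Homophily for Likelihood Inference in a Directed Network Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yan, Jiang, Fienberg and Leng studied maximum likelihood in a directed network with degree heterogeneity and a bounded homophily coefficient. We determine how fast this coefficient may grow. The covariate is the $\ell_1$ distance between $n$ attribute vectors spread evenly over $[0,1]^q$. The degree parameters are bounded, the coefficient has order $-K$ with $K\to\infty$, and the degrees, of order $n/K^q$, grow faster than $\log n$. The maximum likelihood estimator is consistent throughout a sufficiently large bounded parameter class if and only if $K=o(n^{1/(q+1)})$. The known normal limit for the degree parameters holds throughout the class if and only if $K=o(n^{1/(q+2)})$. When $K\gg n^{1/(q+2)}$, arbitrarily small heterogeneity can make the estimation errors approximate any prescribed continuous function of the attributes, on average and up to location and scale. We also construct an estimator that attains the minimax uniform rate whenever that rate tends to zero. For $q\ge2$ it is consistent and asymptotically normal over the whole range.

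## 1 Introduction

Nodes in a network differ in how many ties they send and receive, and ties are more common between similar nodes. Yan, Jiang, Fienberg and Leng (2019), YJFL below, analysed a model with both features. The edge indicators $a_{ij}$, $1\le i\ne j\le n$, are independent, with

$$
\mathbb P(a_{ij}=1)=p_{ij}=\sigma(\alpha_i+\beta_j+\gamma Z_{ij}),\qquad \sigma(t)=\frac{e^t}{1+e^t}. \tag{1}
$$

Here $\alpha_i$ measures outgoingness, $\beta_j$ measures incomingness, and $\beta_n=0$. Their work is distinguished by its attention to the degree parameters $\theta=(\alpha_1,\dots,\alpha_n,\beta_1,\dots,\beta_{n-1})$. Their Theorems 1–3 state that the maximum likelihood estimator (MLE) is consistent, and that $\hat\theta$ has a centred normal limit with an explicit covariance matrix $S$. Only $\hat\gamma$ needs a bias correction.

YJFL let $\|\theta\|_\infty$ grow but keep $\gamma$ in a compact set. We ask how far this restriction can be relaxed for the covariate that they propose, $Z_{ij}=\|X_i-X_j\|_1$, with $X_i\in[0,1]^q$. Suppose that $\theta$ is bounded and $\gamma$ has order $-K$. Ties then form at distances of order $1/K$, and the degrees have order $D=n/K^q$. As $K\to\infty$ the network becomes sparse, while a positive fraction of its ties remain reciprocated. Homophily therefore supplies the reciprocity that YJFL, in their discussion, hope it will.

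The table summarizes our results for evenly spread attributes and bounded $\theta$. Each property holds when $K$ is of smaller order than the entry, and every entry except the one marked "at least" has a matching lower bound.

| | MLE | Best estimator, $q=1$ | Best estimator, $q\ge2$ |
|---|---|---|---|
| Uniform consistency for $\theta$ | $n^{1/(q+1)}$ | $n^{2/3}$ | $(n/\log n)^{1/q}$ |
| Normal limit with covariance $S$ | $n^{1/(q+2)}$ | $n^{1/2}$ | at least $(n/\log n)^{1/q}$ |

For example, let $q=2$ and $K\asymp n^{2/5}$, so that every node has about $n^{1/5}$ ties. The MLE can have errors of order $n^{1/5}$, although all degree parameters can be estimated to within order $n^{-1/10}\sqrt{\log n}$.

The reason is that the likelihood barely changes when a slowly varying function of the attributes is added to $\alpha$ and subtracted from $\beta$. A local bias of order $1/D$ can therefore accumulate over $K$ neighbourhoods. We identify the limit of the accumulated bias for locally periodic parameters and show that it can approximate any shape. A plot of fitted outgoingness against the attributes can thus display an arbitrary pattern when the true outgoingness is nearly constant.

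### 1.1 Literature review

Likelihood theory for degree parameters without covariates was developed by Chatterjee et al. (2011), Yan and Xu (2013) and Yan et al. (2016). Feng et al. (2026) treat the sparse $\beta$-model by subgraph counting. With covariates, Fernández-Val and Weidner (2016) and Graham (2017) derived the incidental parameter bias of $\hat\gamma$. Yan, Li and Zhang (2026) remove it by penalization. They allow diverging degree parameters, but retain bounded covariates and a compact coefficient space. Obtaining sparsity by rescaling attribute distances follows Leung (2019).

The closest work concerns node effects on a prescribed observation graph. Jochmans and Weidner (2019) and Hendrickx et al. (2019) relate accuracy to the connectivity of that graph. Chen (2023) bounds the error of the Bradley–Terry MLE on grids, observes that bias terms accumulate linearly along a line, and proposes combining local estimates. Han et al. (2026) and Yang and Ma (2026) give upper bounds on general graphs in terms of spectral quantities. In our problem every dyad is observed, and locality arises from an unknown coefficient. To our knowledge, the exact thresholds, the limit of the bias and the arbitrariness of its shape are new.

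Our analysis of the MLE adapts two methods from elliptic equations: the truncation argument of Stampacchia (1965) and two-scale convergence (Nguetseng, 1989; Allaire, 1992). Our estimator uses the quadruples of Charbonneau (2017) and Jochmans (2018), and the discordant pairs of Rasch (1960). It also uses a weighted form of the harmonic-number estimate of a logarithm (see Grassberger, 2003) and the method of random paths (Lyons and Peres, 2016).

Section 2 gives the setting, Section 3 states the results and Section 4 discusses their scope. The proofs are in the appendix.

## 2 Maximum Likelihood Estimation

Fix $q\ge1$ and $M\ge1$. Let $K=K_n$ be an integer, and put
$$D=n/K^q,\qquad y_i=KX_i,\qquad z_{ij}=\|y_i-y_j\|_1 .$$
The attributes are nonrandom. Divide $[0,1]^q$ into $K^q$ equal cubes, called *cells*. We identify a cell with its set of nodes and write $J(i)$ for the cell of node $i$. We use two design conditions.

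**(A1)** $K\to\infty$, $D/\log n\to\infty$, and each cell contains between $D/M$ and $MD$ nodes.

**(A2)** There is a Borel partition $Q_1,\dots,Q_n$ of $[0,1]^q$ with $\max_i|n\operatorname{vol}(Q_i)-1|\to0$ and $\max_i\sup_{x\in Q_i}K\|x-X_i\|_1\to0$.

If $K\to\infty$, $D/\log n\to\infty$ and $M>1$, independent uniform attributes satisfy both with probability tending to one. To see this, apply Chernoff's bound to subcubes of side $1/(m_nK)$, with $m_n\to\infty$ slowly, and share each subcube equally among its nodes.

The true parameters form an arbitrary sequence in
$$\mathcal P_n=\{(\gamma^*,\theta^*):\ \|\theta^*\|_\infty\le M,\ \gamma^*=-\kappa K,\ M^{-1}\le\kappa\le M\}.$$
The MLE $(\hat\gamma,\hat\theta)$ maximizes the log-likelihood $\ell$ of (1) over $\mathbb R^{2n}$. Write $d_i$ for the out-degree of $i$ and $d_{n+j}$ for the in-degree of $j$. At the true parameters, set
$$w_{ij}=p_{ij}(1-p_{ij}),\qquad v_k=\operatorname{Var}d_k,\qquad e_k=(d_k-\mathbb Ed_k)/v_k\quad(1\le k\le2n).$$
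The matrix $S$ of YJFL has entries $S_{kl}=\mathbf 1\{k=l\}/v_k\pm1/v_{2n}$. The sign is positive when $k,l$ are both at most $n$ or both exceed $n$.

We say that an estimator $\bar\theta$ has **property (N)** if
$$S_{\mathcal I\mathcal I}^{-1/2}(\bar\theta-\theta^*)_{\mathcal I}\ \xrightarrow{d}\ N(0,I)$$
for every nonrandom sequence of index sets $\mathcal I$ of fixed size. This is the conclusion of Theorem 3 of YJFL, stated without reference to the ordering of the nodes.

## 3 Theoretical Properties

### 3.1 An upper bound for the MLE

We first subtract from the MLE the fluctuation $e_k$ of each degree. The remaining score can be represented by a flow of size $1/D$ between nearby nodes. An isoperimetric argument then bounds its effect by order $K/D$.

**Theorem 1.** *Assume (A1) and $(\gamma^*,\theta^*)\in\mathcal P_n$. There are events $\Omega_n$ with $\mathbb P(\Omega_n)\to1$ on which the MLE exists, is unique and satisfies*
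$$\hat\alpha_i-\alpha_i^*=e_i+e_{2n}+u_i,\qquad \hat\beta_j-\beta_j^*=e_{n+j}-e_{2n}-u_{n+j}, \tag{2}$$
*where*
$$\mathbb E\big[\|u\|_\infty^2+(\hat\gamma-\gamma^*)^2;\ \Omega_n\big]\le C(K+\log^2n)^2/D^2 .$$
*Consequently $\|\hat\theta-\theta^*\|_\infty=O_p(\sqrt{\log n/D}+K/D)$, and $\hat\theta$ has property (N) if $K^2=o(D)$.*

### 3.2 The limiting bias and the sharp thresholds

Let $\mathbb T=(\mathbb R/2\pi\mathbb Z)^q$, and let $\mathsf a,\mathsf b$ be continuous functions on $[0,1]^q\times\mathbb T$. Consider the parameters determined by
$$\gamma^*=-K,\qquad \alpha_i^*+\beta_j^*=\mathsf a(X_i,y_i)+\mathsf b(X_j,y_j),\qquad\beta_n^*=0. \tag{3}$$

The limit of $u$ solves a least squares problem. Take $x$ uniform on $[0,1]^q$, $y$ uniform on $\mathbb T$, and $s\in\mathbb R^q$ with density $2^{-q}e^{-z}$, where $z=\|s\|_1$. Let these be independent, denote their expectation by $\langle\cdot\rangle$, and put $y'=y-s$. Define
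$$p=\sigma\{\mathsf a(x,y)+\mathsf b(x,y')-z\},\qquad \omega=2^qe^zp(1-p),$$
$$\xi=\Big(p-\frac12\Big)\Big\{\frac1{\langle\omega\mid x,y\rangle}+\frac1{\langle\omega\mid x,y'\rangle}\Big\}.$$
The weight $\omega$ is bounded above and away from zero. Let $\mathcal N$ consist of the functions
$$s\cdot\nabla U(x)+\tau(z-q)+\{\phi(x,y)+\psi(x,y')\}, \tag{4}$$
where $U\in H^1((0,1)^q)$, $\int U=0$, $\tau\in\mathbb R$ and $\phi,\psi\in L^2$.

The three terms in (4) are orthogonal under $\langle\cdot\rangle$, and each ranges over a closed subspace. For the first, this is Poincaré's inequality. For the third, it holds because the Fourier coefficients $\prod_l(1+k_l^2)^{-1}$ of $s$ are at most $1/2$ for $k\in\mathbb Z^q\setminus\{0\}$. Hence the $\omega$-weighted least squares projection of $\xi$ on $\mathcal N$ determines a unique pair $(U,\tau)$.

**Theorem 2.** *Assume (A1), (A2) and (3). On $Q_i$ let $U_n=(D/K)u_i$ and $U_n'=(D/K)u_{n+i}$, and put $\lambda_n=\int U_n$. Then, in probability,*
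$$\|U_n-\lambda_n-U\|_{L^1}+\|U_n'-\lambda_n-U\|_{L^1}\to0,\qquad \frac DK(\hat\gamma-\gamma^*)\to\tau .$$

We next choose $\mathsf a$ and $\mathsf b$ to oscillate a quarter of a period out of phase. The product of their amplitudes then controls $\nabla U$.

**Theorem 3.** *Let $g$ be continuous on $[0,1]^q$ with $\int g=0$, and let $\epsilon_0>0$. There are $c_0>0$ and continuous $\mathsf a,\mathsf b$, each with oscillation at most $\epsilon_0$, for which*
$$\|U/c_0-g\|_{L^2}<\epsilon_0\qquad\text{and}\qquad\tau<0 .$$
*If (A1), (A2) and (3) hold and $K^2/D\to\infty$, then with probability tending to one*
$$\min_{\lambda\in\mathbb R}\ \frac1n\sum_i\Big|\frac D{c_0K}(\hat\alpha_i-\alpha_i^*)-g(X_i)-\lambda\Big|<\epsilon_0 .$$
*The same holds for $\hat\beta-\beta^*$ with $-g$ in place of $g$.*

**Corollary 1.** *Assume (A1) and (A2), with $M$ larger than a constant depending only on $q$.*

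*(i) $\|\hat\theta-\theta^*\|_\infty\to0$ in probability for every sequence in $\mathcal P_n$ if and only if $K=o(n^{1/(q+1)})$. The same equivalence holds for $|\hat\gamma-\gamma^*|$.*

*(ii) $\hat\theta$ has property (N) for every sequence in $\mathcal P_n$ if and only if $K=o(n^{1/(q+2)})$.*

**Remark 1.** Knowing $\gamma^*$ does not remove the bias of $\hat\theta$. The same proofs apply with the covariate direction deleted. The one constant that changes is computed in Section 5.4.

### 3.3 An optimal estimator

To prevent accumulation, we estimate local differences with exponentially small bias and then add them along paths.

Join two cells that share a face by a *bond* $b$, with ends $b^+$ and $b^-$. For cells $J,J'$, fix a shortest path of bonds that stays within a bounded number of cells of the straight segment between them. Let $\pi_{JJ'}(b)\in\{0,\pm1\}$ be its signed indicator, so that
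$$h_J-h_{J'}=\sum_b\pi_{JJ'}(b)(h_{b^+}-h_{b^-})$$
for every function $h$ on the cells. Put $\bar\pi_J=K^{-q}\sum_{J'}\pi_{JJ'}$.

A *quadruple* consists of nodes $i\ne j$ in one cell and nodes $k\ne l$ in the cell $q+2$ steps further along the first axis. Its contrast $\zeta=z_{il}+z_{kj}-z_{ij}-z_{kl}$ is bounded and at least 2. Finally, for a vector $t$ with entries in $[0,1]$, define
$$\mathcal H(t)=\int_0^1\Big\{1-\prod_j(1-xt_j)\Big\}\frac{dx}x .$$

*Step 1.* Set $\check\gamma=-K\check\kappa$, where $\check\kappa>0$ solves the following equation, with both sums taken over quadruples:
$$\sum a_{il}a_{kj}(1-a_{ij})(1-a_{kl})e^{\check\kappa\zeta}=\sum a_{ij}a_{kl}(1-a_{il})(1-a_{kj}).$$

*Step 2.* For $i\ne k$ in equal or adjacent cells, let $L_{ik}=\mathcal H(t)-\mathcal H(t')$, where for $j\in J(k)\setminus\{i,k\}$
$$t_j=e^{\check\kappa(z_{ij}-q-1)}a_{ij}(1-a_{kj}),\qquad t_j'=e^{\check\kappa(z_{kj}-q-1)}a_{kj}(1-a_{ij}).$$
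Set $L_{ii}=0$, and let $L_b$ be the average of $L_{ik}$ over $i\in b^+$ and $k\in b^-$. Put
$$\alpha_i^0=\frac1{|J(i)|}\sum_{k\in J(i)}L_{ik}+\sum_b\bar\pi_{J(i)}(b)L_b. \tag{5}$$

*Step 3.* Given $(\check\gamma,\alpha^0)$, solve the $n$ in-degree score equations for $\beta$. Given $\check\gamma$ and this solution, solve the out-degree score equations for $\alpha$. Shift the result so that $\beta_n=0$, and call it $\check\theta$.

If any equation has no solution, the estimator is set to zero. The procedure uses $K$, which specifies only the order of $\gamma^*$, and does not use $M$. Let
$$\mathcal R_n=\sqrt{\log n/D}+\mathbf 1\{q=1\}\sqrt K/D .$$

**Theorem 4.** *Assume (A1) and $(\gamma^*,\theta^*)\in\mathcal P_n$. Then*
$$\check\gamma-\gamma^*=O_p(K^{1-q/2}/D),\qquad\|\check\theta-\theta^*\|_\infty=O_p(\mathcal R_n).$$
*Moreover, $\check\theta$ has property (N) if $q\ge2$, or if $q=1$ and $K=o(\sqrt n)$.*

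**Theorem 5.** *Assume (A1), except that $D/\log n$ need not diverge. There is $c>0$ such that, for large $n$, every estimator $\bar\theta$ satisfies*
$$\sup_{\mathcal P_n}\mathbb P\{\|\bar\theta-\theta^*\|_\infty\ge c\min(1,\mathcal R_n)\}\ge1/4 .$$
*If (A1) holds, $q=1$ and $K/\sqrt n\to\infty$, no estimator has property (N) for every sequence in $\mathcal P_n$.*

## 4 Discussion

For the distance covariate and bounded $\theta$, the compactness assumption of YJFL can be replaced by polynomial growth, with exactly the exponents in Corollary 1. These thresholds reflect the method, since the data permit stronger homophily in every dimension. Step 3 is a single sweep of likelihood maximization. In the examples of Theorem 3, continuing to the global maximum makes the estimate worse once $K$ is large enough.

The negative results for the MLE are asymptotic and concern the worst case. Our examples oscillate on the scale $1/K$, and their constant $c_0$ is small. We report no simulations and make no claim about the size of the effect in a given data set. We have not treated unbounded $\theta$, the limit law of $\hat\gamma$ around its bias, or the attainability of (N) when $q=1$ and $K\asymp\sqrt n$.

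## 5 Appendix: Proofs for theorems

Throughout, $n$ is large and stars are omitted. The constants $c,C$ depend only on $q$, $M$ and any fixed functions in use. Sums without a range run over $i\ne j$. For a random variable, $\|\cdot\|_m$ is the $L^m$ norm. The named concentration inequalities can be found in Boucheron et al. (2013).

### 5.1 Preliminaries

By (A1), $w_{ij}\asymp e^{-\kappa z_{ij}}$ and $v_k\asymp D$. Write $\pi_{ij}=\pi_{J(i)J(j)}$. For fixed $m$ and $c>0$,
$$\sum_j(1+z_{ij})^me^{-cz_{ij}}=O(D),\qquad\sum e^{-cz_{ij}}|\pi_{ij}(b)|=O(D^2). \tag{6}$$
The second bound holds because a path of length $h$ through $b$ has both ends within distance $h$ of $b$.

We have $|\sigma''|,|\sigma'''|\le\sigma'$. It follows that $\sigma'(\eta+t)/\sigma'(\eta)\in[e^{-|t|},e^{|t|}]$ and
$$
\begin{aligned}
|\sigma(\eta+t)-\sigma(\eta)|&\ge\tfrac12\sigma'(\eta)\min(|t|,1),\\
|\sigma(\eta+t)-\sigma(\eta)-t\sigma'(\eta)|&\le t\{\sigma(\eta+t)-\sigma(\eta)\}.
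\end{aligned}\tag{7}
$$
For nonrandom $h_{ij}$ and $m\ge2$, Bernstein's inequality gives
$$\Big\|\sum h_{ij}(a_{ij}-p_{ij})\Big\|_m\le C\Big(m\sum w_{ij}h_{ij}^2\Big)^{1/2}+Cm\max|h_{ij}|. \tag{8}$$
Thus $\|e_k\|_m\le C\sqrt{m/D}$ for $2\le m\le2\log n$. The event $\Omega^0=\{\max_k|e_k|\le C\sqrt{\log n/D}\}$ has probability tending to one.

Let $\mathcal M$ be the space of arrays
$$\Delta_{ij}=[u]_{ij}+\delta z_{ij},\qquad [u]_{ij}=u_i-u_{n+j},\qquad u\in\mathbb R^{2n},\ \delta\in\mathbb R .$$
Let $\mathcal E$ be the set of pairs $i\ne j$ whose cells are at most $q+2$ bonds apart. Then $|\mathcal E|\asymp nD$, and $w_{ij}\ge c$ on $\mathcal E$. Write $\bar u_J$ for the average of $u_i$ over $i\in J$, and put $N_J=\sum_{(i,j)\in\mathcal E,\,j\in J}|[u]_{ij}|$.

**Lemma 1.** *(a) For $i\in J$ and $J'$ adjacent to $J$,*
$$|u_i-\bar u_J|\le\frac CD\sum_{j\in J\setminus\{i\}}|[u]_{ij}|+\frac{CN_J}{D^2},\qquad |u_{n+i}-\bar u_J|\le\frac CD\sum_{j\in J\setminus\{i\}}|[u]_{ji}|+\frac{CN_J}{D^2},$$
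*and $|\bar u_J-\bar u_{J'}|\le CN_J/D^2$.*

*(b) Every $\Delta\in\mathcal M$ satisfies $|\delta|\le C(nD)^{-1}\sum_{\mathcal E}|\Delta_{ij}|$.*

*(c) If $u$ is the indicator of a set of $N\le n$ indices, then $\sum_{\mathcal E}|[u]_{ij}|\ge cDN/\{1+(N/D)^{1/q}\}$.*

*Proof.* (a) Average the identity $u_i-u_k=[u]_{ij}-[u]_{kj}$ over $j\in J\setminus\{i,k\}$, and then over $k\in J$. This gives the first bound. Averaging also over $i\in J'$ gives the third. For the second, average $u_{n+i}-\bar u_J=u_j-\bar u_J-[u]_{ji}$ over $j\in J\setminus\{i\}$.

(b) Every quadruple satisfies $\Delta_{il}+\Delta_{kj}-\Delta_{ij}-\Delta_{kl}=\delta\zeta$. The number of quadruples has order $nD^3$, and each pair occurs in $O(D^2)$ of them. Sum the absolute values.

(c) Put $\Sigma=\sum_{\mathcal E}|[u]_{ij}|$ and $J(n+i)=J(i)$. For any $u$, part (a) gives
$$\sum_{k=1}^{2n}|u_k-\bar u_{J(k)}|\le C\Sigma/D,\qquad\sum_b|\bar u_{b^+}-\bar u_{b^-}|\le C\Sigma/D^2. \tag{9}$$
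The Sobolev–Poincaré inequality on a cube bounds the $L^{q/(q-1)}$ distance of a function from its mean by a constant times its total variation. The constant does not depend on the side length (Ambrosio et al., 2000, Chapter 3). Hence $\|\bar u-\lambda\|_{\ell^{q/(q-1)}}\le C\Sigma/D^2$ for some $\lambda$.

Since $N\le n$, there are $N$ indices with $|u_k-\lambda|\ge1/2$. Summing over them and using (9) and Hölder's inequality gives $N/2\le C(\Sigma/D)\{1+(N/D)^{1/q}\}$. ∎

Let $\eta_{ij}$ be the true linear predictor. Define
$$\tilde\eta_{ij}=\eta_{ij}+e_i+e_{n+j},\qquad\tilde p_{ij}=\sigma(\tilde\eta_{ij}),\qquad r_{ij}=a_{ij}-\tilde p_{ij}.$$

**Lemma 2.** *There are random variables $f_{ij}\ge0$ with $\|f_{ij}\|_m\le Cm/D$ for $2\le m\le\log n$ such that, on $\Omega^0$,*
$$\Big|\sum r_{ij}\Delta_{ij}\Big|\le\sum_{\mathcal E}f_{ij}|\Delta_{ij}|\qquad\text{for all }\Delta\in\mathcal M .$$

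*Proof.* On $\Omega^0$ we have $r_{ij}=r^0_{ij}+O\{w_{ij}(e_i^2+e_{n+j}^2)\}$, where
$$r^0_{ij}=a_{ij}-p_{ij}-w_{ij}(e_i+e_{n+j}).$$
In $\sum h_{ij}r^0_{ij}$, the coefficient of $a_{ij}-p_{ij}$ is $h_{ij}$ minus the $w$-weighted row and column means of $h$. Jensen's inequality and (8) therefore give
$$\Big\|\mathbf 1_{\Omega^0}\sum h_{ij}r_{ij}\Big\|_m\le C\Big\{\Big(m\sum w_{ij}h_{ij}^2\Big)^{1/2}+m\max|h_{ij}|+\frac mD\sum w_{ij}|h_{ij}|\Big\}.$$
By (6), this bound is $CmD$ for $\Phi_b=\sum\pi_{ij}(b)r_{ij}$, and $Cmn$ for $\sum z_{ij}r_{ij}$.

Let $r_i$ and $r_{n+j}$ be the row and column sums of $r$. We have $\sum_jr^0_{ij}=-\sum_jw_{ij}e_{n+j}$, which has bounded variance, and similarly for columns. By (8), $\|\mathbf 1_{\Omega^0}r_k\|_m\le Cm$ for all $k$. Now
$$\sum r_{ij}[u]_{ij}=\sum_ir_i(u_i-\bar u_{J(i)})-\sum_jr_{n+j}(u_{n+j}-\bar u_{J(j)})+\sum_b\Phi_b(\bar u_{b^+}-\bar u_{b^-}). \tag{10}$$
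By Lemma 1(a), its absolute value is at most $\sum_{\mathcal E}f^0_{ij}|[u]_{ij}|$, where
$$f^0_{ij}=\frac CD(|r_i|+|r_{n+j}|)+\frac C{D^2}\Big\{\sum_{k\in J(j)}(|r_k|+|r_{n+k}|)+\sum_{b\ni J(j)}|\Phi_b|\Big\}.$$
On $\mathcal E$ we have $|[u]_{ij}|\le|\Delta_{ij}|+C|\delta|$. By Lemma 1(b), we may take
$$f_{ij}=\mathbf 1_{\Omega^0}\Big\{f^0_{ij}+\frac C{nD}\Big(\sum_{\mathcal E}f^0_{kl}+\Big|\sum_{k\ne l}z_{kl}r_{kl}\Big|\Big)\Big\}.\qquad∎$$

### 5.2 Proof of Theorem 1

Let $\Omega_n=\Omega^0\cap\{\max f_{ij}\le C\log n/D\}$. Markov's inequality with $m=\log n$ shows that $\mathbb P(\Omega_n)\to1$. Put
$$F=\Big(\frac1{nD}\sum_{\mathcal E}f_{ij}^{2q}\Big)^{1/(2q)},\qquad\text{so that}\quad\mathbb EF^2\le C/D^2 .$$
We work on $\Omega_n$. For $\varphi(t)=\min(t^2,|t|)$ and $0\le f\le c$, we have
$$|t|\le\varphi(t)^{1/2}+\varphi(t),\qquad f|t|\le c\varphi(t)+f^2/c. \tag{11}$$

*Existence.* Regard $\ell$ as a function of the linear predictor. By (7) and Lemma 2,
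$$\ell(\tilde\eta)-\ell(\tilde\eta+\Delta)\ge\sum_{\mathcal E}\{c\varphi(\Delta_{ij})-f_{ij}|\Delta_{ij}|\}.$$
Lemma 1 shows that $\sum_{\mathcal E}|\Delta_{ij}|$ vanishes only when $\delta=0$ and $u$ is constant. Since $\max f_{ij}\to0$, the function $-\ell$ is coercive and strictly convex. The MLE therefore exists and is unique.

From now on, $\tilde\eta+\Delta$ denotes its linear predictor and $\hat p_{ij}$ its fitted probabilities. With the normalization $u_{2n}=0$, we obtain (2) and $\hat\gamma-\gamma=K\delta$.

*An energy bound.* Put $G_{ij}=(\hat p_{ij}-\tilde p_{ij})\Delta_{ij}\ge cw_{ij}\varphi(\Delta_{ij})$. The score equations give $\sum G_{ij}=\sum r_{ij}\Delta_{ij}$. Lemma 2, (11) and Lemma 1(b) then yield
$$\sum G_{ij}\le CnDF^2,\qquad\sum_{\mathcal E}|\Delta_{ij}|\le CnDF,\qquad|\delta|\le CF. \tag{12}$$

*A uniform bound.* Let $\eta^\delta_{ij}=\tilde\eta_{ij}+\delta z_{ij}$ and $r^\delta_{ij}=a_{ij}-\sigma(\eta^\delta_{ij})$. Since $\delta=o(1)$, we have $|r^\delta_{ij}-r_{ij}|\le CFe^{-cz_{ij}}$. Apply (10) and (6) to this difference. With $\bar f_{ij}=f_{ij}+CF$, we obtain
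$$\Big|\sum r^\delta_{ij}[u']_{ij}\Big|\le\sum_{\mathcal E}\bar f_{ij}|[u']_{ij}|\qquad\text{for every }u'\in\mathbb R^{2n}.$$

Temporarily shift $u$ to have median zero. For $t\ge0$, let $u^t=(u-t)_+$ and $N(t)=\#\{k:u_k>t\}\le n$. The score equations give
$$\sum\{\sigma(\eta^\delta_{ij}+[u]_{ij})-\sigma(\eta^\delta_{ij})\}[u^t]_{ij}=\sum r^\delta_{ij}[u^t]_{ij}.$$
Each $[u^t]_{ij}$ lies between $0$ and $[u]_{ij}$. By (7), the left side is at least $c\sum_{\mathcal E}\varphi([u^t]_{ij})$.

Let $\mathcal E_t$ be the part of $\mathcal E$ where $[u^t]_{ij}\ne0$, so that $|\mathcal E_t|\le CDN(t)$. By (11), $\sum_{\mathcal E}\varphi([u^t]_{ij})\le C\sum_{\mathcal E_t}\bar f_{ij}^2$. If $N(t)\le n2^{-h}$, then (11) and Hölder's inequality give
$$\sum_{\mathcal E}|[u^t]_{ij}|\le C\Big(|\mathcal E_t|\sum_{\mathcal E_t}\bar f_{ij}^2\Big)^{1/2}\le CDn2^{-h}\min\Big\{F2^{h/(2q)},\frac{\log n}D\Big\}. \tag{13}$$

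Define $t_h=\inf\{t\ge0:N(t)\le n2^{-h}\}$, so that $t_0=0$. The left side of (13) equals $\int_t^\infty\sum_{\mathcal E}|[\mathbf 1\{u>t'\}]_{ij}|\,dt'$. At $t=t_h$, Lemma 1(c) bounds it below by
$$c(t_{h+1}-t_h)\,\frac{Dn2^{-h}}{1+K2^{-h/q}} .$$
Hence $t_{h+1}-t_h\le C\{KF2^{-h/(2q)}+\log n/D\}$. Sum over $0\le h\le\log_2n$ and argue in the same way for $-u$. Under either normalization of $u$, this gives
$$\|u\|_\infty\le C(KF+\log^2n/D).$$
Together with (12), this proves the moment bound.

If $K<\log^2n$, then $D>n/\log^{2q}n$. Thus in all cases $\log^2n/D\le K/D+o(D^{-1/2})$, and the stated rate follows.

If $K^2=o(D)$, then $\|u\|_\infty=o_p(D^{-1/2})$. Two distinct degrees share at most one summand. By the Lindeberg theorem, any fixed number of the variables $v_k^{1/2}e_k$ are asymptotically independent standard normals. Property (N) now follows from (2). ∎

### 5.3 Proof of Theorem 2

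For a continuous function $T(x,y,s)$, write $T_{ij}=T(X_i,y_i,y_i-y_j)$. If $T$ grows at most polynomially in $z$, then
$$\frac1{nD}\sum2^{-q}e^{-z_{ij}}T_{ij}\to\langle T\rangle. \tag{14}$$
Indeed, (6) allows truncation to bounded $z$, and (A2) replaces the sum by a double integral. The pair $(x,Kx\bmod2\pi)$ then equidistributes on $[0,1]^q\times\mathbb T$. Call $T$ *regular* if it is continuous and $|T|\le C(1+z)$.

Fix a countable dense subset $\mathcal T$ of $\mathcal N$ whose elements have the form $T=s\cdot\nabla\chi+\tau'z+\phi+\psi$, with $\chi,\phi,\psi$ smooth. To such a $T$ associate
$$T^n_{ij}=K\{\chi(X_i)-\chi(X_j)\}+\tau'z_{ij}+\phi(X_i,y_i)+\psi(X_j,y_j).$$
This array belongs to $\mathcal M$ and is $O(1+z_{ij})$. Also $T^n_{ij}-T_{ij}\to0$ uniformly for bounded $z_{ij}$.

*Step 1: the score.* We show that, for $T\in\mathcal T$,
$$n^{-1}\sum r_{ij}T^n_{ij}\to\langle\omega\xi T\rangle\quad\text{in probability}. \tag{15}$$
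On $\Omega^0$,
$$r_{ij}=r^0_{ij}+w_{ij}(p_{ij}-\tfrac12)(e_i+e_{n+j})^2+O\{w_{ij}(|e_i|^3+|e_{n+j}|^3)\}.$$
The linear term contributes $O_p(\sqrt{nD})$ to the sum, and the cubic term contributes $O_p(n/\sqrt D)$. Both are $o_p(n)$.

Put $h_{ij}=w_{ij}(p_{ij}-\frac12)T^n_{ij}$. The $e_{n+j}$ are independent, so $\|\sum_jh_{ij}e_{n+j}\|_2\le C$. By Cauchy–Schwarz, $\sum h_{ij}e_ie_{n+j}=O_p(n/\sqrt D)$. The sums $\sum h_{ij}e_i^2$ and $\sum h_{ij}e_{n+j}^2$ each have variance $O(n)$, and their total mean is $\sum h_{ij}(v_i^{-1}+v_{n+j}^{-1})$.

By (A2), $v_i/D$ and $v_{n+j}/D$ are uniformly approximated by $\langle\omega\mid x=X_i,y=y_i\rangle$ and $\langle\omega\mid x=X_j,y'=y_j\rangle$, except at the $o(n)$ nodes within $K^{-1/2}$ of the boundary. Hence (14) proves (15).

*Step 2: reduction to a fixed sequence of networks.* Suppose that the theorem fails. Along a subsequence, the sum of the three errors in its statement then exceeds some $c>0$ with probability at least $c$. Use $\mathbb EF^2\le C/D^2$, (15) and a diagonal argument to select one network for each such $n$ so that:

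- the sum of the errors exceeds $c$;
- $\Omega_n$ holds and $F=O(1/D)$;
- the convergence in (15) holds for every $T\in\mathcal T$.

We derive a contradiction for this sequence. Shift $u$ so that $\lambda_n=0$.

*Step 3: compactness.* By (12), $\sum G_{ij}=O(n/D)$. For any arrays $H^n_{ij}=O(1+z_{ij})$,
$$\frac1n\sum e^{-z_{ij}}|H^n_{ij}\Delta_{ij}|\le C\Big\{\frac1{nD}\sum e^{-z_{ij}}(H^n_{ij})^2\Big\}^{1/2}+o(1). \tag{16}$$
For pairs with $z_{ij}\le10\log n$, this follows from (11) and Cauchy–Schwarz, with remainder $O(\log n/D)$. The other pairs are negligible because $|\Delta_{ij}|\le Cn$. In particular, the left side of (16) tends to zero if $H^n_{ij}\to0$ uniformly for bounded $z_{ij}$.

By (14), (16), a diagonal argument and the Riesz theorem, there are a subsequence and $W\in L^2$ such that
$$\frac1n\sum2^{-q}e^{-z_{ij}}T_{ij}\Delta_{ij}\to\langle WT\rangle\qquad\text{for every regular }T. \tag{17}$$

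By (9) and (12), the function equal to $(D/K)\bar u_J$ on cell $J$ has bounded total variation. It is within $O(1/K)$ of both $U_n$ and $U_n'$ in $L^1$. Bounded sets in $BV$ are relatively compact in $L^1$ (Ambrosio et al., 2000, Chapter 3). We may therefore assume that $U_n,U_n'\to U_\infty$ in $L^1$ and $D\delta\to\tau_\infty$.

*Step 4: the limiting score equations.* For $T\in\mathcal T$, we claim that
$$\sum(\hat p_{ij}-\tilde p_{ij}-w_{ij}\Delta_{ij})T^n_{ij}=o(n).$$
By (7), the factor in parentheses has absolute value at most $G_{ij}+o(1)w_{ij}|\Delta_{ij}|$. By (16), pairs with $z_{ij}\le10\log n$ therefore contribute $O(n\log n/D)+o(n)=o(n)$.

For the remaining pairs, $w_{ij}\Delta_{ij}$ is negligible as before. If $\Delta_{ij}\ge z_{ij}/2$, then $|(\hat p_{ij}-\tilde p_{ij})T^n_{ij}|\le CG_{ij}$. Otherwise both probabilities are $O(e^{-z_{ij}/2})$. This proves the claim.

The score equations state that $\sum(\hat p_{ij}-\tilde p_{ij})T^n_{ij}=\sum r_{ij}T^n_{ij}$. From (15)–(17) and the density of $\mathcal T$, we conclude that
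$$\langle\omega(W-\xi)T\rangle=0\qquad\text{for all }T\in\mathcal N. \tag{18}$$

*Step 5: the form of $W$.* Let $H(y,s)$ be regular with $\langle H\mid y\rangle=\langle H\mid y'\rangle=0$. Let $\chi$ be smooth with compact support in $(0,1)^q$. For all $i,j$, including $i=j$, define
$$h_{ij}=n^2\int_{Q_i}\int_{Q_j}\chi(x)\,2^{-q}e^{-K\|x-x'\|_1}H\{Kx,K(x-x')\}\,dx'\,dx .$$
By (9), $n^{-1}\sum_i|u_i-u_{n+i}|=O(1/D)$, so the diagonal terms below are negligible. Thus (A2), (14), (16) and (17) give
$$\frac1n\sum_{i,j}h_{ij}(u_i-u_{n+j})\to\langle\chi H(W-\tau_\infty z)\rangle .$$

We evaluate the same limit using row and column sums. The two centring conditions and a Taylor expansion of $\chi$ give
$$\sum_jh_{ij}=O(De^{-cK}),\qquad\sum_ih_{ij}=\frac{nD}K\int_{Q_j}\big\{\nabla\chi(x')\cdot\langle sH\mid y'=Kx'\rangle+O(1/K)\big\}dx' .$$
Since $U_n'\to U_\infty$ in $L^1$, averaging the periodic factor yields
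$$\langle\chi H(W-\tau_\infty z)\rangle=-\langle sH\rangle\cdot\int U_\infty\nabla\chi .$$
Taking $H=s_l$ shows that $\partial_lU_\infty=\frac12\langle s_lW\mid x\rangle\in L^2$, so $U_\infty\in H^1$. It follows that $W-\tau_\infty z-s\cdot\nabla U_\infty$ is orthogonal to every product $\chi H$.

These products span a dense subspace of the orthogonal complement of $\{\phi(x,y)+\psi(x,y')\}$. To see this, subtract from a bounded continuous $H_0(y,s)$ its projection $\phi(y)+\psi(y')$. The identity $\phi=\langle H_0\mid y\rangle-\langle\psi(y')\mid y\rangle$ shows that $\phi$ is continuous, and likewise $\psi$. The residual is therefore an admissible $H$.

Hence $W\in\mathcal N$, with components $(U_\infty,\tau_\infty)$. By (18), $W$ is the weighted projection of $\xi$. Thus $(U_\infty,\tau_\infty)=(U,\tau)$, contradicting Step 2. ∎

### 5.4 Proofs of Theorem 3 and Corollary 1

*Proof of Theorem 3.* By approximation, we may take $g$ smooth. Put
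$$A(y)=\sum_l\cos y_l,\qquad B(x,y)=\sum_l\partial_lg(x)\sin y_l,$$
$$\mathsf a=\mu+\log(1+\epsilon A),\qquad\mathsf b=\log(1+\epsilon B).$$
A prime denotes evaluation at $y'$. We may replace $p-\frac12$ by $p$ in $\xi$, because the difference has the form $\phi+\psi$ and does not affect $(U,\tau)$.

Let $\rho=2^qe^{-z}$. As $\mu\to-\infty$, we have uniformly
$$2^{-q}e^{-\mu}\omega\to(1+\epsilon A)(1+\epsilon B'),\qquad4^q\xi\to\rho\,\Xi,\qquad\Xi=\frac{1+\epsilon B'}{1+\epsilon B/2}+\frac{1+\epsilon A}{1+\epsilon A'/2}.$$
If $P$ is the unweighted projection on $\mathcal N$, the weighted projection is $(P\omega P|_{\mathcal N})^{-1}P(\omega\xi)$. It is unchanged by rescaling $\omega$, and is analytic in $(\omega,\xi)\in L^\infty\times L^2$ while $\omega$ is bounded away from zero.

For the limiting problem, we may therefore write the projection as $W=W_0+\epsilon W_1+\epsilon^2W_2+O(\epsilon^3)$ in $L^2$. The $W_k\in\mathcal N$ are determined by requiring each coefficient of
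$$(1+\epsilon A)(1+\epsilon B')(\rho\,\Xi-W)$$
to be orthogonal to $\mathcal N$. Here $\Xi=2+\epsilon\Xi_1+\epsilon^2\Xi_2+O(\epsilon^3)$, with
$$\Xi_1=A+B'-\tfrac12(A'+B),\qquad\Xi_2=\tfrac14(A'^2+B^2)-\tfrac12(AA'+BB').$$
Direct integration gives $\langle s_l^2\rangle=2$ and the following values.

| $h$ | $\langle h\rangle$ | $\langle h(z-q)\rangle$ | $\langle h\cos s_l\rangle$ | $\langle h\,s_l\sin s_l\rangle$ |
|---|---|---|---|---|
| $1$ | $1$ | $0$ | $1/2$ | $1/2$ |
| $\rho$ | $1$ | $-q/2$ | $4/5$ | $8/25$ |
| $z-q$ | $0$ | $q$ | $-1/2$ | $0$ |
| $V=2\rho-2+(z-q)$ | $0$ | $0$ | $1/10$ | $-9/25$ |

*Order zero.* The function $V$ is even in $s$ and orthogonal to $\mathcal N$. Hence $W_0=2-(z-q)$.

*Order one.* The function $(A+B')V+\rho\,\Xi_1$ has conditional means $(3A+2B)/5$ given $(x,y)$, $(2A'+3B')/5$ given $(x,y')$, and zero given $(x,s)$. These are matched by
$$W_1=(8A+2B+2A'+8B')/15 .$$
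Neither $W_0$ nor $W_1$ has a gradient component.

*Order two.* The coefficient is
$$AB'V+(A+B')(\rho\,\Xi_1-W_1)+\rho\,\Xi_2-W_2 .$$
After averaging over $y$, every product of two of $A,A',B,B'$ that occurs here is even in $s$, except $AB'$. This product averages to $-\frac12\sum_l\partial_lg\,\sin s_l$, and its total coefficient is $V+2\rho-16/15$.

Let $s\cdot\nabla U_2$ be the gradient component of $W_2$. Multiplying the order-two coefficient by $s$ and averaging given $x$ yields
$$-\frac12\Big(-\frac9{25}+\frac{16}{25}-\frac8{15}\Big)\nabla g-2\nabla U_2=\frac{19}{150}\nabla g-2\nabla U_2 .$$
This gradient is orthogonal to all gradients, so it vanishes. Thus $U_2=19g/300$, and
$$\lim_{\mu\to-\infty}U=\frac{19}{300}4^{-q}\epsilon^2g+O(\epsilon^3)\quad\text{in }H^1,\qquad\lim_{\mu\to-\infty}\tau=-4^{-q}+O(\epsilon).$$
Choose $\epsilon$ small, then $\mu$ sufficiently negative, and put $c_0=19\cdot4^{-q}\epsilon^2/300$. This proves the first assertion. The others follow from (2) and Theorem 2, since $n^{-1}\sum_k|e_k|=O_p(D^{-1/2})=o_p(K/D)$. ∎

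For Remark 1, delete $\delta$ and $\tau$ throughout. Then $W_0=2$, $V=2\rho-2$ and $W_1=(A+4B+4A'+B')/5$. The same calculation gives $U_2=-g/50$.

*Proof of Corollary 1.* We have $K/D=K^{q+1}/n$ and $K^2/D=K^{q+2}/n$, so sufficiency follows from Theorem 1.

For necessity, fix an example from Theorem 3 with $U\ne0$ and $\tau<0$. It lies in $\mathcal P_n$ for large $M$. The assertion about $\hat\gamma$ follows from Theorem 2.

Choose a bounded $\chi$ with $\int\chi=0$ and $\int\chi U>0$, and put $\nu_i=\int_{Q_i}\chi=O(1/n)$. Consider a subsequence on which $K^2/D\ge c$, and let
$$Y_i=\mathbf 1_{\Omega_n}(D/K)(\hat\alpha_i-\alpha_i).$$
Theorem 1 gives $\max_i\mathbb EY_i^2\le C$. Since $\sum_i\nu_i=0$ and $\operatorname{Var}(\sum_i\nu_ie_i)=O\{1/(nD)\}$, Theorem 2 gives
$$\sum_i\nu_iY_i\to\int\chi U>0\quad\text{in probability}.$$
Thus $\|\hat\theta-\theta\|_\infty\ge cK/D$ with probability tending to one, which proves (i).

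By uniform integrability, the convergence also holds in mean. Some nonrandom sequence $i_n$ therefore has $|\mathbb EY_{i_n}|\ge c$. Under (N), $Y_{i_n}$ would be a bounded nonrandom multiple of an asymptotically standard normal variable. Uniform integrability would then force $\mathbb EY_{i_n}\to0$. This proves (ii). ∎

### 5.5 Proof of Theorem 4

Put $R=K$ if $q=1$, and $R=\log n$ otherwise.

*The homophily parameter.* At the true $\kappa$, the two sides of the equation in Step 1 have equal means, of order $nD^3$. Each of the $O(nD)$ relevant edges affects $O(D^2)$ bounded terms. By the Efron–Stein inequality, the ratio of the two sides is $1+O_p\{(nD)^{-1/2}\}$. The logarithm of the left side has derivative at least 2 in $\check\kappa$. Hence a positive solution exists with probability tending to one, and
$$K|\check\kappa-\kappa|=O_p(K^{1-q/2}/D)=O_p(\sqrt R/D).$$

Differentiating $\mathcal H$ gives
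$$0\le\partial_j\mathcal H(t)\le\Big(\sum_{l\ne j}t_l\Big)^{-1},\qquad\sum_jt_j\,\partial_j\mathcal H(t)=1-\prod_j(1-t_j)\le1. \tag{19}$$
Thus $L_{ik}$ is $C$-Lipschitz in $\check\kappa$, and $\alpha_i^0$ is $CK$-Lipschitz. By monotonicity, the solution of a degree equation moves by at most the largest change in its offsets. Replacing $\check\kappa$ by $\kappa$ therefore changes $\check\theta$ by $O_p(\sqrt R/D)$ uniformly. We make this replacement from now on.

*Bias of the local differences.* The $t_j$ are independent, as are the $t_j'$. Their means are $e^{\alpha_i}m_j$ and $e^{\alpha_k}m_j$, where
$$m_j=e^{\beta_j-\kappa(q+1)}(1-p_{ij})(1-p_{kj})\ge c .$$
A change of variable gives
$$\mathbb EL_{ik}=\int_{e^{\alpha_k}}^{e^{\alpha_i}}\Big\{1-\prod_j(1-xm_j)\Big\}\frac{dx}x=\alpha_i-\alpha_k+O(e^{-cD}),$$
because $c\le xm_j\le1$ on the range of integration.

*Concentration.* Choose $c_1>0$ small. By Hoeffding's inequality, each vector $t$ or $t'$ has sum at least $c_1D$, except with probability $e^{-cD}$. On that convex set, (19) shows that $\mathcal H$ is $C/D$-Lipschitz for the $\ell_1$ norm.

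Replace $\mathcal H$ by an extension from this set with the same Lipschitz constant. With probability tending to one, no $L_{ik}$ changes. Each mean changes by $O(De^{-cD})$. Now $L_{ik}$ depends only on entries of rows $i$ and $k$ that lie in $\mathcal E$, and each entry affects it by at most $C/D$. By McDiarmid's inequality, $\sum_{i,k}\lambda_{ik}(L_{ik}-\mathbb EL_{ik})$ is sub-Gaussian with variance proxy
$$\frac CD\sum_i\Big\{\sum_k(|\lambda_{ik}|+|\lambda_{ki}|)\Big\}^2. \tag{20}$$

Suppose that $b$ is at distance $h$ from $J$. The cells whose paths from $J$ use $b$ lie within distance $CK/(1+h)$ of the ray from $J$ through $b$. Hence $|\bar\pi_J(b)|\le C(1+h)^{1-q}$, and $\sum_b\bar\pi_J(b)^2\le CR$.

Let $\bar\alpha$ be the average of the cell means of $\alpha$. By (5),
$$\varepsilon_i:=\alpha_i^0-\alpha_i+\bar\alpha=\varepsilon_i^{(1)}+\varepsilon_i^{(2)}+O(Ke^{-cD}),$$
where $\varepsilon_i^{(1)}$ and $\varepsilon_i^{(2)}$ are the centred versions of the two terms in (5). By (20):

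- $\sum_i\nu_i\varepsilon_i^{(1)}$ has variance proxy $CD^{-1}\sum_i\nu_i^2$, for any probability vector $\nu$;
- $\varepsilon_i^{(2)}$ has variance proxy $CR/D^2$.

For $q\ge2$, a union bound gives $\|\varepsilon\|_\infty=O_p(\mathcal R_n)$.

For $q=1$, $\varepsilon_i^{(2)}$ is an average of signed sums of $L_b-\mathbb EL_b$ over intervals. Alternate bonds use disjoint rows, so their terms are independent, with variances $O(D^{-2})$. Kolmogorov's inequality, applied separately to even and odd bonds, gives $\max_i|\varepsilon_i^{(2)}|=O_p(\sqrt K/D)$. Again $\|\varepsilon\|_\infty=O_p(\mathcal R_n)$.

*The final sweep.* On $\Omega^0$, no degree equals $0$ or $n-1$, so the equations in Step 3 are solvable. Write their solutions as $\beta_j+\bar\alpha+h_{n+j}$ and $\alpha_i-\bar\alpha+h_i$. Monotonicity and (7) give
$$|h_{n+j}|\le\|\varepsilon\|_\infty+2|e_{n+j}|,\qquad|h_i|\le\max_j|h_{n+j}|+2|e_i| .$$
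The errors of $\check\theta$ are $h_i+h_{2n}$ and $h_{n+j}-h_{2n}$. This proves the uniform rate.

Under the conditions for (N), we have $R=o(D)$. There are then events $\Omega^1\subset\Omega^0$, with probability tending to one, on which $\|\varepsilon\|_\infty+\|h\|_\infty=o(1)$. Put $\nu_{ij}=w_{ij}/v_{n+j}=O(1/D)$. On $\Omega^1$, Taylor expansion of the in-degree equation gives
$$h_{n+j}=e_{n+j}-\sum_i\nu_{ij}\varepsilon_i+O\Big(h_{n+j}^2+\sum_i\nu_{ij}\varepsilon_i^2\Big).$$
It follows that $h_{n+j}^2\le C(e_{n+j}^2+\sum_i\nu_{ij}\varepsilon_i^2)$, and the right side has mean $O(1/D)$. The variance proxies above give $\|\sum_i\nu_{ij}\varepsilon_i\|_2\le C\sqrt R/D$. Therefore, uniformly in $j$,
$$\mathbb E[|h_{n+j}-e_{n+j}|;\ \Omega^1]\le C\sqrt R/D .$$

Apply the same expansion to the out-degree equation, with $h_{n+j}$ in place of $\varepsilon_i$. Since $\sum_jw_{ij}e_{n+j}/v_i$ has variance $O(D^{-2})$, the same bound holds for $h_i-e_i$. As $\sqrt R/D=o(D^{-1/2})$, property (N) follows as in Theorem 1. ∎

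### 5.6 Proof of Theorem 5

Fix $\gamma=-K$. If the linear predictors change by amounts $|\Delta_{ij}|\le1$, the Kullback–Leibler divergence is at most $C\sum w_{ij}\Delta_{ij}^2$.

First consider the $n$ parameters in which one $\alpha_i$ equals $t=c\min(1,\sqrt{\log n/D})$ and every other degree parameter is zero. Their pairwise distances are $t$, and their divergences are at most $Cc^2\log n$. For small $c$, Fano's inequality forces an error of at least $t/2$ with probability at least $1/4$ at one of them.

For $q=1$, also compare $\theta=0$ with
$$\alpha_i=t(X_i-X_n),\qquad\beta_j=-t(X_j-X_n),\qquad t=c\min(1,\sqrt K/D).$$
By (6), the divergence is at most $Ct^2nD/K^2\le Cc^2$. Some node $i$ has $|X_i-X_n|\ge1/3$. Pinsker's inequality and the two-point testing bound force an error of at least $t/6$ in this $\alpha_i$, with probability at least $1/4$, at one of the two parameters.

The larger of the two lower bounds proves the first assertion. If $K/\sqrt n\to\infty$ and $D\to\infty$, then $t\sqrt D\to\infty$ in the second construction. Since $S_{ii}\asymp1/D$, this excludes (N). ∎
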